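# On the exact complexity of strong Nash equilibrium in 2-agent games: Extremal instances and a tight bound under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A *strong Nash equilibrium* (SNE) is a strategy profile from which no coalition can profitably deviate. Gatti, Rocco, and Sandholm observed that, with two agents, the payoffs on the support of an SNE lie on a line. They also built games with $m$ actions per agent that make support enumeration scan exponentially many supports, which they estimate as $4^{m/2}=2^m$. We determine how much harder 2-agent instances can be. First, the maximum number of SNEs of a non-degenerate $m\times m$ game is $\Theta(2^m/\sqrt m)$. Second, in every rational $m\times m$ game, an SNE can be found or ruled out in time $2^m$, up to a polynomial factor. Third, if the Strong Exponential Time Hypothesis (SETH) holds, no algorithm achieves a base smaller than 2. Both lower bounds come from a signed Cauchy matrix that yields a completely mixed game for every balanced split of its indices into rows and columns.

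## 1 Introduction

Two basic measures of the difficulty of a solution concept are how many solutions a game can have and how long it takes to find one. For *Nash equilibrium* (NE), Quint and Shubik [1997] conjectured that a non-degenerate $m\times m$ game has at most $2^m-1$ equilibria. This is true for $m\le5$ [Ickstadt et al., 2024], but von Stengel [1999] constructed games with about $2.414^m/\sqrt m$ equilibria. The known upper bound has base about $2.598$, as does the cost of listing all NEs by vertex enumeration [Avis et al., 2010].

*Strong Nash equilibrium* (SNE) [Aumann, 1959] also excludes profitable joint deviations, and it may fail to exist. Deciding existence is $\mathcal{NP}$-hard with two agents [Conitzer and Sandholm, 2008] and $\exists\mathbb R$-hard with three [Berthelsen and Hansen, 2020]. For two agents, Gatti et al. [2013b] give a polynomial-time verification procedure and a branch-and-bound search. Gatti et al. [2013a] show that a mixed-strategy SNE requires aligned payoffs (see also [Braggion et al., 2015]), and deduce that SNE finding takes smoothed polynomial time.

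The worst case is less well understood. The hard-to-solve instances of Gatti et al. [2013a] defeat any fixed enumeration of supports. However, their SNE can be read off the payoff table, since its support consists of the cells of maximum social welfare. The reduction of Conitzer and Sandholm applies to all algorithms, but it spends three actions per variable and one per clause, so it does not identify the base of the exponential. We know of no earlier tight bound on either the running time or the number of SNEs.

Our contributions, all for two agents, are the following.

- A non-degenerate $m\times m$ game has at most $2^m-1$ SNEs, so the Quint–Shubik bound does hold for strong equilibria. The maximum is in fact $\Theta(2^m/\sqrt m)$ (Theorems 3.1, 3.2, and 4.5).
- In every rational $m\times m$ game, degenerate or not, an SNE can be found or ruled out in time $O^*(2^m)$. Here $O^*$ hides a factor polynomial in the input size (Theorem 5.1).
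- Under SETH, for no $\varepsilon>0$ can SNE existence in rational $m\times m$ games be decided in time $O^*(2^{(1-\varepsilon)m})$ (Theorem 5.3). The same holds for the existence of an NE with at least a given social welfare.

The last result encodes a sparse formula on $n$ variables in games with only $(1+\varepsilon)n$ actions per agent. There is no room for an action per literal or per clause. Instead, we represent assignments by supports, and we check all the clauses at once through the equilibrium payoff.

## 2 Preliminaries

A 2-agent game is a pair $(U_1,U_2)$ of $m_1\times m_2$ matrices. Agent 1 picks a distribution $x$ over the rows and agent 2 a distribution $y$ over the columns. Their utilities are $u_1(x,y)=x^TU_1y$ and $u_2(x,y)=x^TU_2y$. A profile is *efficient* if no profile of mixed strategies gives both agents strictly more. An SNE is an efficient NE.

The *payoff point* of cell $(i,j)$ is $(U_1(i,j),U_2(i,j))$. A block $S\times T$ of cells is *aligned on* a line $\ell$ if all its payoff points lie on $\ell$.

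**Lemma 2.1** ([Gatti et al., 2013a]; [Braggion et al., 2015, Theorem 3.1 and Section 3.2]). *If an SNE has supports $S$ and $T$, then $S\times T$ is aligned on a line $\alpha u_1+\beta u_2=\gamma$, where $\alpha,\beta\ge0$ are not both zero.*

A game is *non-degenerate* if no strategy with support size $k$ has more than $k$ pure best responses. Every NE of such a game has the following standard properties [von Stengel, 2002]:

- its two supports have the same size;
- each support is exactly the set of pure best responses to the opponent's strategy;
- no other NE has the same pair of supports.

SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$ [Impagliazzo and Paturi, 2001]. We use it together with the sparsification lemma.

**Lemma 2.2** ([Impagliazzo et al., 2001]; see [Impagliazzo and Paturi, 2001] for this form). *For all $q$ and $\kappa>0$ there is a $d$ with the following property. In time $O^*(2^{\kappa n})$, any $q$-CNF on $n$ variables can be written as a disjunction of at most $2^{\kappa n}$ $q$-CNFs on the same variables, in each of which every variable occurs at most $d$ times.*

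## 3 Upper bounds on the number of SNEs

We first show that an SNE is determined by either one of its supports.

**Theorem 3.1.** *In a non-degenerate $m_1\times m_2$ game, distinct SNEs have distinct row supports and distinct column supports. Hence there are at most $2^{\min(m_1,m_2)}-1$ SNEs.*

*Proof.* Let $(x,y)$ be an SNE with utilities $(v_1,v_2)$ and supports $S,T$ of size at least 2. We claim that

$$\text{on } S\times T,\text{ no row of } U_2 \text{ and no column of } U_1 \text{ is constant.}\tag{1}$$

Indeed, suppose row $i$ of $U_2$ were constant there. Moving $x$ slightly towards $i$ would keep $T$ as the set of best responses, giving a second NE with the same supports. The argument for columns is symmetric.

By (1), the line of Lemma 2.1 is unique and has $\alpha,\beta>0$. For $i\in S$ we have $(U_1y)_i=v_1$, and alignment then gives $(U_2y)_i=v_2$.

Now let $(x',y')$ be an SNE with supports $S,T'$ and utilities $(v_1',v_2')$. Then $v_2\ge u_2(x,y')=v_2'$, and symmetrically $v_2'\ge v_2$. Thus $y'$ is a best response to $x$, so $T'\subseteq T$. The sizes agree, so the two SNEs coincide. If instead $|S|=1$, then $T$ consists of the unique best response to $S$. Column supports are handled in the same way. $\square$

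For square games we can gain a factor of order $\sqrt m$. The proof uses the random-chain method of Lubell [1966].

**Theorem 3.2.** *For $m\ge3$, the number of SNEs of a non-degenerate $m\times m$ game is at most*

$$24\binom m{\lfloor m/2\rfloor}+\sum_{k\le m/3}\binom mk=O\!\left(\frac{2^m}{\sqrt m}\right).$$

*Proof.* By Theorem 3.1, the sum accounts for the SNEs with support size at most $m/3$. Call the other SNEs *large*.

Consider a large SNE $e$, with supports $S_e,T_e$ of size $k_e\ge2$ and with line $\ell_e$. Let $T_e^+$ be the set of columns $j$ such that $S_e\times\{j\}$ is aligned on $\ell_e$. Let $S_e^+$ be the set of rows $i$ such that $\{i\}\times T_e$ is aligned on $\ell_e$. For $r\ge0$, let $E_r$ be the set of large SNEs with

$$|S_e^+|\le|T_e^+|=k_e+r.$$

We count the pairs $(e,Y)$ with $e\in E_r$ and $T_e\subseteq Y\subseteq T_e^+$. There are $2^r|E_r|$ of them. Take two distinct pairs $(e,Y)$ and $(e',Y')$ with $Y\subseteq Y'$. Since $T_e\subseteq T_{e'}^+$, the block $S_{e'}\times T_e$ is aligned on $\ell_{e'}$.

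*If $\ell_e\ne\ell_{e'}$, then $S_e\cap S_{e'}=\emptyset$.* A common row would have all its payoff points over $T_e$ in $\ell_e\cap\ell_{e'}$. This set has at most one point, contradicting (1).

*If $\ell_e=\ell_{e'}$, then $|Y|<|Y'|\le|Y|+2r$.* In this case $S_{e'}\subseteq S_e^+$, so

$$|Y'|\le k_{e'}+r\le k_e+2r\le|Y|+2r.$$

Suppose that $Y=Y'$. Then $S_e\times T_{e'}$ is also aligned on the common line. Writing $e=(x,y)$ and $e'=(x',y')$, we obtain

$$\begin{aligned}\gamma&=\alpha u_1(x,y')+\beta u_2(x,y')\le\alpha v_1'+\beta v_2,\\ \gamma&=\alpha u_1(x',y)+\beta u_2(x',y)\le\alpha v_1+\beta v_2'.\end{aligned}$$

The right-hand sides add up to $2\gamma$, so both inequalities are tight. Hence $y'$ is a best response to $x$, and $y$ is a best response to $x'$. This gives $T_e=T_{e'}$, so $e=e'$ by Theorem 3.1. But the pairs were distinct.

Now fix a maximal chain of sets of columns, and consider the pairs whose set $Y$ belongs to it. Three large supports cannot be pairwise disjoint, so these pairs involve at most two lines. Each line accounts for at most $2r+1$ pairs. A uniformly random maximal chain contains any given set with probability at least $1/\binom m{\lfloor m/2\rfloor}$. Therefore

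$$2^r|E_r|\le2(2r+1)\binom m{\lfloor m/2\rfloor}.$$

Since $\sum_{r\ge0}(2r+1)2^{-r}=6$, at most $12\binom m{\lfloor m/2\rfloor}$ large SNEs have $|S_e^+|\le|T_e^+|$. Exchanging the agents gives the same bound for the remaining ones. $\square$

## 4 Worst-case 2-agent instances

Our instances are zero-sum, except that both agents are penalized when they pick the same action. Penalties on incompatible actions also appear in [Conitzer and Sandholm, 2008]. Here they force the agents to divide the actions between them. The difficulty is to make *every* balanced division support an equilibrium.

Call a square matrix $H$ *completely mixed* if each of the systems

$$Hy=v\mathbf 1,\quad\mathbf 1^Ty=1\qquad\text{and}\qquad x^TH=v'\mathbf 1^T,\quad\mathbf 1^Tx=1$$

has a unique solution, and $x,y$ are strictly positive. Then $v=v'$ is the value of the zero-sum game $(H,-H)$. This is an open condition on $H$, and $v$ is a rational function of the entries.

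Fix $k\ge1$. Let $\Sigma$ be the family of $k$-element subsets of $\{1,\dots,2k\}$, and let $\bar s$ denote the complement of $s\in\Sigma$ in this set. For a matrix $M$ indexed by $\{0,\dots,2k\}$, let $M[s]$ be the submatrix with rows $\{0\}\cup s$ and columns $\{0\}\cup\bar s$.

**Lemma 4.1.** *There is a nonempty open set of matrices $M$ with the following properties.*

- *(a) $M[s]$ is completely mixed for every $s\in\Sigma$.*
- *(b) The values $v(s)$ of the matrices $M[s]$ are pairwise distinct.*
- *(c) If $y\neq0$ has support $J$, then no $|J|+1$ entries of $My$ are equal. The same holds for $M^T$.*

*Proof.* Let $p_i=(-1)^i$ and let $\delta>0$ be small. Take a zero diagonal and, for distinct $i,j\ge1$, set

$$M_{ij}=\frac{(-1)^{i+j}}{i-j},\qquad M_{i0}=\delta p_i,\qquad M_{0j}=-\delta p_j.$$

Fix $s\in\Sigma$, and let $C$ be the submatrix with rows $s$ and columns $\bar s$. Up to the signs of its rows and columns, $C$ is a Cauchy matrix, so it is invertible. Consider the partial fraction expansion

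$$\frac{\prod_{i\in s}(z-i)}{\prod_{j\in\bar s}(z-j)}=1+\sum_{j\in\bar s}\frac{r_j}{z-j},\qquad r_j=\frac{\prod_{i\in s}(j-i)}{\prod_{l\in\bar s\setminus\{j\}}(j-l)}.$$

Each index larger than $j$ contributes one negative factor to $r_j$, whether it lies in $s$ or in $\bar s$. Hence $r_j=(-1)^j\eta_j$ with $\eta_j>0$, *whatever the set $s$ is*.

Setting $z=i\in s$ and multiplying by $(-1)^i$ gives $C\eta=-p_s$, where $p_s$ is the restriction of $p$ to $s$. Exchanging $s$ and $\bar s$ and using $M_{ji}=-M_{ij}$, we also get a positive vector $\xi$ with $\xi^TC=p_{\bar s}^T$.

A vector $(y_0,y)$ equalizes the rows of $M[s]$ if and only if

$$(C+\delta\mathbf 1p_{\bar s}^T)\,y=-\delta y_0\,p_s.$$

A vector $(x_0,x)$ equalizes its columns if and only if

$$x^T(C-\delta p_s\mathbf 1^T)=\delta x_0\,p_{\bar s}^T.$$

For small $\delta$ both matrices are invertible, and the solutions are $y=\delta y_0(\eta+O(\delta))$ and $x=\delta x_0(\xi+O(\delta))$. So each solution space is spanned by one positive vector. Since $\Sigma$ is finite, (a) holds for some $\delta$, and therefore on a neighborhood of this $M$.

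For a completely mixed $H$, differentiating $Hy=v\mathbf 1$ and multiplying by $x^T$ gives $\partial v/\partial H_{ij}=x_iy_j>0$. Thus, if $i\in s\setminus s'$, then $v(s)$ depends on $M_{i0}$ and $v(s')$ does not. So (b) fails only on a proper algebraic subset of the neighborhood.

Finally, (c) holds whenever the square matrices $[M_{I,J}\mid\mathbf 1]$ with $|I|=|J|+1$ are nonsingular, together with their analogues for $M^T$. This too fails only on a proper algebraic subset. $\square$

For example, $k=1$ and $\delta=1$ give rock–paper–scissors. Penalizing two of its three ties yields the following game.

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | $0,0$ | $1,-1$ | $-1,1$ |
| **1** | $-1,1$ | $-4,-4$ | $1,-1$ |
| **2** | $1,-1$ | $-1,1$ | $-4,-4$ |

The profile $x=(\frac23,\frac13,0)$, $y=(\frac23,0,\frac13)$ is an SNE, and so is the one with $x$ and $y$ exchanged.

We now link several copies of $M$. One copy suffices for counting SNEs, while Section 5 needs many.

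**Definition 4.2 (The game $G$).** Take $M$ as in Lemma 4.1, a directed acyclic graph on $\{1,\dots,N\}$ with adjacency matrix $W$, and numbers $\lambda_1,\dots,\lambda_N\ge1+\max|M_{ij}|$. Each agent has the actions $(g,i)$ with $1\le g\le N$ and $0\le i\le2k$. Put

$$Z_{(g,i),(h,j)}=\begin{cases}\lambda_g+M_{ij}&\text{if }g=h,\\-W_{gh}&\text{if }g\ne h.\end{cases}$$

Let $(x^s,y^s)$ be the equilibrium of $M[s]$, and let $\pi>0$ be the smallest probability in these equilibria. Let $\Lambda$ be the largest absolute value of an entry of $Z$, and set $L=2^{N+1}\Lambda^2/\pi$.

A *clash* is a cell $((g,i),(g,i))$ with $i\ge1$. A clash pays each agent at most $-L$; unless stated otherwise, it pays exactly $-L$. Every other cell pays its entry of $Z$ to agent 1 and the opposite to agent 2.

Let $z^-$ and $z^+$ be the smallest and largest entries of $Z$ outside the clashes. Call a payoff point $(a,b)$ *wasteful* if $a+b<0$, $a<z^+$, and $b<-z^-$. Clashes are wasteful, because $L>\Lambda$.

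**Lemma 4.3.** *Consider $G$, possibly extended by new actions all of whose cells are wasteful. A profile is efficient if and only if it puts no probability on wasteful cells, that is, if and only if $u_1+u_2=0$.*

*Proof.* Every cell has payoff sum at most 0, so profiles with sum 0 are efficient.

These profiles form a connected set. Indeed, action $(1,0)$ takes part in no clash, so we can move first $x$ and then $y$ linearly to it. Hence every point $(z,-z)$ with $z^-\le z\le z^+$ is attained by some profile.

A profile that uses a wasteful cell has $u_1<-u_2$, $u_1<z^+$, and $-u_2>z^-$. Then some $z\in[z^-,z^+]$ satisfies $u_1<z<-u_2$, and $(z,-z)$ is strictly better for both agents. $\square$

A *state* is a tuple $\mathbf s=(s_1,\dots,s_N)\in\Sigma^N$. Its *block* has the rows $(g,i)$ with $i\in\{0\}\cup s_g$ and the columns $(g,j)$ with $j\in\{0\}\cup\bar s_g$. Define

$$F(\mathbf s)=\sum_{P}\ \prod_{g\in P}\frac1{\lambda_g+v(s_g)},\tag{2}$$

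where $P$ ranges over the directed paths of the graph, including single vertices.

**Theorem 4.4.** *For each state $\mathbf s$, the game $G$ has exactly one SNE whose support is the block of $\mathbf s$. Its utilities are $(1/F(\mathbf s),-1/F(\mathbf s))$. The game has no other SNE.*

*Proof.* By Lemma 4.3, the SNEs are the NEs that avoid clashes.

*Every state gives an SNE.* Let $D$ be the diagonal matrix with entries $\lambda_g+v(s_g)\in[1,\Lambda]$, and let $K=D-W$. The graph is acyclic, so

$$K^{-1}=D^{-1}+D^{-1}WD^{-1}+D^{-1}WD^{-1}WD^{-1}+\cdots$$

is a finite sum of nonnegative matrices. It follows that $\mathbf 1^TK^{-1}\mathbf 1=F(\mathbf s)$. A path is determined by its vertex set, so $F(\mathbf s)\le2^N$. Hence

$$\bar x^T=\mathbf 1^TK^{-1}/F(\mathbf s),\qquad\bar y=K^{-1}\mathbf 1/F(\mathbf s)$$

are probability vectors with all entries at least $1/(2^N\Lambda)$.

On the block, set $x_{(g,i)}=\bar x_gx^{s_g}_i$ and $y_{(g,j)}=\bar y_gy^{s_g}_j$. Every row $(g,i)$ of the block gives agent 1 the utility $(K\bar y)_g=1/F(\mathbf s)$. Every column $(g,j)$ of the block gives agent 2 the utility $-(\bar x^TK)_g=-1/F(\mathbf s)$. Both utilities lie in $[-\Lambda,\Lambda]$.

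An action outside the block clashes with an action that the opponent plays with probability at least $\pi/(2^N\Lambda)$. It therefore yields at most $\Lambda-L\pi/(2^N\Lambda)=-\Lambda$. So $(x,y)$ is an NE, and it avoids clashes.

*Every SNE arises in this way.* Let $(x',y')$ be an NE that avoids clashes, with utilities $(u,-u)$. We first show that both agents use every copy $g$.

- Among the copies used by agent 2, take one, $g$, with no arc to another of them. Row $(g,0)$ has positive utility against $y'$, so $u>0$.
- If agent 1 did not use some copy $g$, then column $(g,0)$ would give agent 2 at least $0>-u$. So agent 1 uses every copy.
- If agent 2 did not use some copy $g$, then its rows would give agent 1 at most $0<u$, although she uses one of them. So agent 2 uses every copy.

Let $I,J\subseteq\{0,\dots,2k\}$ be the two supports within copy $g$. They are nonempty, and $I\cap J\subseteq\{0\}$. For $i\in I$, the utility of row $(g,i)$ is $\sum_jM_{ij}y'_{(g,j)}$ plus a term that does not depend on $i$. These utilities are equal, so $|I|\le|J|$ by Lemma 4.1(c). Symmetrically, $|J|\le|I|$.

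If $I\setminus\{0\}$ had more than $k$ elements, we would get $|J|\le k<|I|$. The same applies to $J$. So $I\setminus\{0\}$ and $J\setminus\{0\}$ are disjoint sets of size at most $k$, and some $s_g\in\Sigma$ satisfies $I\subseteq\{0\}\cup s_g$ and $J\subseteq\{0\}\cup\bar s_g$.

Thus $(x',y')$ is an equilibrium of the zero-sum game on the block of some state $\mathbf s$. The equilibrium $(x,y)$ built above has full support in that game. By complementary slackness, $y'$ gives every row of the block the utility $1/F(\mathbf s)$. By Lemma 4.1(a), $y'$ is proportional to $y^{s_g}$ on each copy $g$. Since $K$ is invertible, the masses of the copies are $\bar y$. So $y'=y$, and likewise $x'=x$. $\square$

**Theorem 4.5.** *For $m\ge3$ and $k=\lfloor(m-1)/2\rfloor$, some non-degenerate $m\times m$ game has exactly $\binom{2k}k$ SNEs. Hence the maximum number of SNEs of a non-degenerate $m\times m$ game is $\Theta(2^m/\sqrt m)$.*

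*Proof.* Take $G$ with $N=1$. If $m$ is even, give each agent one more action, whose cells pay both agents less than $-L$. By Lemma 4.3 and Theorem 4.4, there are exactly $|\Sigma|=\binom{2k}k$ SNEs.

The matrix $M$ and the individual penalties can vary in an open set, and the entries of $U_1$ then vary independently, as do those of $U_2$. A generic choice therefore gives both matrices property (c), which implies non-degeneracy. Theorem 3.2 supplies the matching upper bound. $\square$

One more action per agent selects equilibria by their payoff. For $z^-<t<z^+$, let $G_t$ be $G$ with an additional row and column. The new row pays $(t,-L)$ against the old columns, the new column pays $(-L,-t)$ against the old rows, and their common cell pays $(-L,-L)$.

**Corollary 4.6.** *The SNEs of $G_t$ are those SNEs of $G$ whose state satisfies $1/F(\mathbf s)=t$. Moreover, $z^-<1/F(\mathbf s)<z^+$ for every state.*

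*Proof.* The new cells are wasteful. By Lemma 4.3, the SNEs of $G_t$ are the SNEs of $G$ at which neither new action is profitable. For utilities $(u,-u)$, this means $u\ge t$ and $-u\ge-t$.

The number $1/F(\mathbf s)$ is an average, with positive weights, of the entries of $Z$ on the block. These entries are not all equal, by Lemma 4.1(a). $\square$

With $N=1$, Lemma 4.1(b) shows that the choice of $t$ alone can make any one of $\Theta(2^m/\sqrt m)$ blocks the support of the unique SNE. All these blocks remain aligned and have maximum social welfare.

## 5 Exact complexity of SNE finding

We start with the algorithm. It enumerates the support of only one agent at a time.

**Theorem 5.1.** *Given a rational 2-agent game with at most $m$ actions per agent, one can find an SNE or establish that none exists in time $O^*(2^m)$. The probabilities are returned as algebraic numbers.*

*Proof.* Let $\mathcal L$ consist of the lines of the form in Lemma 2.1 that pass through two distinct payoff points, together with the horizontal line through each payoff point. There are $O(m^4)$ such lines, and the support of every SNE is aligned on one of them.

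Take a nonempty set $S$ of rows and a line $\ell\in\mathcal L$ with $\beta>0$. Let $T$ be the set of all columns $j$ such that $S\times\{j\}$ is aligned on $\ell$. Let $Q(S,\ell)$ be the polytope of tuples $(x,y,v_1,v_2)$ in which $x$ and $y$ are strategies supported within $S$ and $T$, and

$$U_1y\le v_1\mathbf 1\ \text{ with equality on }S,\qquad x^TU_2\le v_2\mathbf 1^T,\qquad\alpha v_1+\beta v_2=\gamma.$$

At each point of $Q(S,\ell)$ we have $u_1=v_1$. Alignment and $\beta>0$ then give $u_2=v_2$, so the point is an NE. Conversely, $Q(S,\ell)$ contains every SNE that has row support $S$ and is aligned on $\ell$. Lines with $\beta=0$ have $\alpha>0$, so they are covered by exchanging the agents. Efficiency depends only on the utilities, and therefore Algorithm 1 is correct.

> **Algorithm 1**
>
> 1. For every nonempty set $S$ of rows and every $\ell\in\mathcal L$ with $\beta>0$ and $Q(S,\ell)\neq\emptyset$:
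>    - compute points $w_0,w_1\in Q(S,\ell)$ that minimize and maximize $v_1$;
>    - if $w_\tau=(1-\tau)w_0+\tau w_1$ is efficient for some $\tau\in[0,1]$, return it.
> 2. Repeat Step 1 with the agents exchanged.
> 3. Report that there is no SNE.

It remains to find $\tau$ in polynomial time. A point that is strictly dominated is strictly dominated by a profile with supports of size at most 2 [Gatti et al., 2013b]. To see this, fix one agent's strategy. The other agent's attainable utilities form a polygon, each point of which is weakly dominated by a point on an edge. Apply this to each agent in turn.

For each of the $O(m^4)$ pairs of such supports, the set of dominated $\tau$ is defined by a formula of constant size over the reals. It is a union of $O(1)$ intervals whose algebraic endpoints can be computed and compared in polynomial time [Basu et al., 2006]. Sorting all the endpoints yields an uncovered $\tau$ if there is one. $\square$

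For the lower bound, we show that the single number $F(\mathbf s)$ can reveal whether a state satisfies a sparse formula. Two devices are borrowed. Encoding groups of variables by subsets of a fixed size follows Cygan et al. [2016]. Packing many checks into one number and enumerating its acceptable values is in the spirit of Williams [2018] and Chen [2018].

**Lemma 5.2.** *Fix $k,q,d$ and a rational $M$ as in Lemma 4.1, and let $b=\lfloor\log_2|\Sigma|\rfloor$. Let $\varphi$ be a $q$-CNF on $n$ variables, each occurring at most $d$ times. In polynomial time one can compute an acyclic graph on $N=\lceil n/b\rceil$ vertices, integers $\lambda_g\ge1+\max|M_{ij}|$, and a list $\mathcal F$ of positive rationals, such that $\varphi$ is satisfiable if and only if $F(\mathbf s)\in\mathcal F$ for some state $\mathbf s$.*

*Proof.* We may assume that no clause is empty. Constants below depend only on $k,q,d$, and $M$.

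*The graph.* Split the variables into $N$ groups of size at most $b$. For each group, fix a surjection from $\Sigma$ onto its truth assignments. Each state then represents an assignment, and every assignment is represented.

Join two groups if some clause involves both. The degree is at most $bdq$. So we can greedily color the groups with a constant number of colors such that groups at distance 1 or 2 get different colors. Direct each edge towards the larger color. The resulting graph is acyclic and has two properties:

- a directed path is determined by its first vertex and its sequence of colors;
- the groups involved in a clause are pairwise adjacent, so in order of color they form a directed path, the *path of the clause*.

*Types and signatures.* Consider a clause whose path starts at $g$, and a choice of elements of $\Sigma$ along this path that falsifies the clause. Call the resulting sequence of pairs (color, element of $\Sigma$) a *forbidden pattern at $g$*. The *type* $\theta(g)$ consists of the color of $g$ and the set of all forbidden patterns at $g$. The number of possible types is a constant.

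A *signature* is a nonempty set of pairs (type, element of $\Sigma$) whose types have distinct colors. The number of signatures is also a constant. Under a state $\mathbf s$, a directed path $P$ has the signature $\{(\theta(g),s_g):g\in P\}$. A signature is *bad* if its pairs (color, element), listed by increasing color, form a forbidden pattern of its first type.

If $\mathbf s$ falsifies a clause, then the path of that clause has a bad signature. Conversely, a path with a bad signature has the same first vertex and colors as the path of the clause that produced the pattern. The two paths are then equal, and that clause is falsified.

Let $c_\sigma(\mathbf s)$ be the number of paths with signature $\sigma$. At most one such path starts at each vertex, so $0\le c_\sigma(\mathbf s)\le N$. We have shown that

$$\mathbf s\text{ satisfies }\varphi\iff c_\sigma(\mathbf s)=0\text{ for every bad }\sigma.\tag{3}$$

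*Recovering the counts from $F$.* Take one parameter $\mu_\theta$ for each type, and set $\lambda_g=\mu_{\theta(g)}$. Then (2) becomes

$$F(\mathbf s)=\sum_\sigma c_\sigma(\mathbf s)f_\sigma(\mu),\qquad f_\sigma(\mu)=\prod_{(\theta,s)\in\sigma}\frac1{\mu_\theta+v(s)}.$$

For a fixed $\theta$, the functions $1/(\mu_\theta+v(s))$, $s\in\Sigma$, have distinct poles by Lemma 4.1(b). Together with the constant 1, they are therefore linearly independent. Each $f_\sigma$ is a product of one function from this family for each variable $\mu_\theta$, and different signatures give different choices. Hence the $f_\sigma$ are linearly independent.

Let $R=N^{O(1)}$ be the number of nonzero integer vectors $(e_\sigma)$ with entries in $[-N,N]$. For each of them,

$$\Big(\sum_\sigma e_\sigma f_\sigma(\mu)\Big)\prod_{\theta}\prod_{s\in\Sigma}(\mu_\theta+v(s))$$

is a nonzero polynomial of degree at most $|\Sigma|$ in each variable. The product of these $R$ polynomials has degree at most $R|\Sigma|$ in each variable. So it is nonzero at some point of the grid

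$$\mu_\theta\in\{\mu_0,\dots,\mu_0+R|\Sigma|\}\ \text{ for all }\theta,\qquad\mu_0=\lceil1+\max|M_{ij}|\rceil.$$

The grid has constant dimension and polynomial size, so exhaustive search finds such a point in polynomial time.

At this point, the map $c\mapsto\sum_\sigma c_\sigma f_\sigma(\mu)$ is injective on vectors with entries in $\{0,\dots,N\}$. Let $\mathcal F$ list its values on the polynomially many nonzero such vectors that vanish on all bad signatures. By injectivity and (3), $F(\mathbf s)\in\mathcal F$ exactly when $\mathbf s$ satisfies $\varphi$. $\square$

**Theorem 5.3.** *Assume SETH. For no $\varepsilon>0$ can the existence of an SNE in a rational $m\times m$ game be decided in time $O^*(2^{(1-\varepsilon)m})$.*

*Proof.* Suppose that such an algorithm exists, with $\varepsilon<1$. Since $\binom{2k}k\ge4^k/(2k+1)$, we can fix $k$ with $(2k+1)/b\le1+\varepsilon$. Fix a rational $M$ from Lemma 4.1.

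Let $q$ be arbitrary. Given a $q$-CNF on $n$ variables, apply Lemma 2.2 with $\kappa=\varepsilon^2/3$. Apply Lemma 5.2 to each resulting formula $\varphi$, and build the corresponding game $G$. For each $f\in\mathcal F$ with $z^-<1/f<z^+$, run the algorithm on $G_{1/f}$. By Corollary 4.6, one of these games has an SNE if and only if $\varphi$ is satisfiable.

Each game has payoffs of polynomial bit length, and its number of actions per agent is

$$m=N(2k+1)+1\le(1+\varepsilon)n+O(1).$$

The total time is therefore

$$2^{\varepsilon^2n/3}\cdot2^{(1-\varepsilon)(1+\varepsilon)n}\cdot n^{O(1)}=O\big(2^{(1-\varepsilon^2/2)n}\big).$$

The degree of the polynomial factor depends on $q$, but the saving $\varepsilon^2/2$ does not. This contradicts SETH. $\square$

The same instances give a lower bound for a classical problem about NEs.

**Corollary 5.4.** *Assume SETH. For no $\varepsilon>0$ can one decide in time $O^*(2^{(1-\varepsilon)m})$ whether a rational $m\times m$ game has an NE with $u_1+u_2\ge0$.*

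*Proof.* By Lemma 4.3, the NEs of $G_t$ with $u_1+u_2\ge0$ are exactly its SNEs. $\square$

## 6 Conclusions and future research

Payoff alignment was introduced to show that mixed-strategy SNEs disappear under perturbation. It also governs the worst case for two agents. It limits non-degenerate games to $O(2^m/\sqrt m)$ SNEs, and it permits an $O^*(2^m)$ algorithm for all rational games. Our instances show that the first bound is tight up to a constant factor and that, under SETH, the base of the second cannot be lowered. The growth rate $4^{m/2}$ that Gatti et al. [2013a] associated with support enumeration is thus, under SETH, the growth rate of the problem itself.

Several questions remain open. We have not determined the constant in $\Theta(2^m/\sqrt m)$. The games in Theorem 5.3 use exact ties, and we have not proved that lower bound for non-degenerate games. For the problem in Corollary 5.4, we do not know whether base 2 is achievable. Finally, our upper bounds rely on Lemma 2.1, so three or more agents will need a different argument.
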